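# Minimax estimation of random-effects densities in the linear mixed-effects model with bounded noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the model $Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j}$, for $k=1,\dots,N$ and $j=1,\dots,J$, and ask whether a third observation time can improve the rate of estimation of the slope density $f_\beta$. For bounded noise it can, by a power of $N$. Let $f_\beta$ have Sobolev regularity $\delta$, and let the noise density behave like $x^{a-1}$ and $x^{b-1}$ at distance $x$ from its two endpoints, with $1/2<a\le b$. Deconvolution of differences gives at best $N^{-2\delta/(2\delta+4a+1)}$. We prove that for every $J\ge3$ the minimax rate is $N^{-2\delta/(2\delta+2a+\min(b,2a)+1)}$, with a logarithmic gain when $b=2a$. For $b<2a$ this rate is attained with unknown noise and unknown $\delta$, by an estimator based on the subjects that a straight line fits worst. Rates for the intercept and for polynomial trends are also derived.

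**Keywords.** Linear mixed-effects model. Random effect density. Deconvolution. Bounded noise. Minimax rate. Adaptive estimation.

## 1. Introduction

A basic model for longitudinal data gives each subject its own regression line:
$$Y_{k,j}=\alpha_k+\beta_kt_j+\varepsilon_{k,j},\qquad k=1,\dots,N,\quad j=1,\dots,J.\tag{1}$$
The densities $f_\alpha$ and $f_\beta$ of the random effects are to be estimated nonparametrically. We use the following assumptions.

- **(A1)** The times $t_1<\dots<t_J$ are known and do not vary with $N$.
- **(A2)** The $\varepsilon_{k,j}$ are i.i.d., with a density $f_\varepsilon$ of bounded support.
- **(A3)** The random effects are i.i.d. across subjects and independent of the errors. Their joint law is otherwise arbitrary.
- **(A4)** $f_\varepsilon(y)=y^{a-1}(1-y)^{b-1}g(y)\mathbb 1_{(0,1)}(y)$, where $1/2<a\le b$ and $g$ is positive and $C^\infty$ on $[0,1]$.

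Assumption (A4) serves only to compute exact rates. It covers uniform, Epanechnikov, truncated Gaussian and Beta errors. The support $[0,1]$ and the order $a\le b$ are normalizations.

Comte and Samson (2012) estimate $f_\beta$ by taking differences, which removes $\alpha_k$, and then dividing by $|f_\varepsilon^*|^2$ in the Fourier domain. Mabon (2014) proves oracle inequalities for this method when the noise is unknown and $J\ge6$. If $|f_\varepsilon^*(u)|\asymp(1+|u|)^{-\gamma}$, the rate she reports is $(NJ)^{-2\delta/(2\delta+4\gamma+1)}$ plus further terms, so a fixed number of extra times affects only the constant. Dion (2014) obtains faster rates by using increasingly distant times, which (A1) excludes. Related deconvolution arguments for panel data are given by Arellano and Bonhomme (2012) and Botosaru and Powell (2026).

In density deconvolution, bounded noise is mostly regarded as a difficulty, because $f_\varepsilon^*$ may vanish. Meister and Neumann (2010) show that replicated measurements then restore the usual rates of Fan (1991). Belomestny and Goldenshluger (2021) obtain these rates without replicates, under moment conditions. The endpoint behaviour of the noise is known to govern a different problem, the estimation of a support boundary (Goldenshluger and Tsybakov, 2004).

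We show that in Model (1) bounded noise allows a rate faster than the deconvolution rate. The reason is the following inequality, valid for errors in $[0,1]$ and equally spaced times:
$$|\varepsilon_{k,3}-\varepsilon_{k,1}|\le 2-|Y_{k,1}-2Y_{k,2}+Y_{k,3}|.$$
A subject with a nearly extreme second difference thus has an almost exactly known slope. Selecting such subjects does not distort the law of $\beta$. Under (A4), a fraction of order $x^{2a+b}$ of the slopes is observed to within $x$. This suggests replacing the exponent $4\gamma=4a$ by $2a+b$ whenever the latter is smaller.

We prove that $\min(2a+b,4a)$ is the exact exponent for all designs with $J\ge3$. The main step is the lower bound, which combines Chebyshev's alternation theorem with a localized Plancherel identity. We then attain the exponent $2a+b$ without knowing the noise, its support or the regularity of $f_\beta$. To our knowledge these results are new.

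Three ingredients are borrowed. Conditioning on residuals goes back to Fisher (1934), and Welch (1939) observed that a widely spread uniform sample locates its centre precisely. The weights in (3) are those of Delaigle and Meister (2008) for heteroscedastic errors. The selection rule (7) follows Goldenshluger and Lepski (2011).

Section 2 gives the minimax rates for known noise. Section 3 constructs the adaptive estimator for unknown noise. Section 4 contains the proofs, and two standard tools are recalled in the Appendix.

## 2. Statistical model and estimation procedure

### 2.1. Notations

We write $\|\cdot\|$ for the $\mathbb L^2$ norm and $h^*(u)=\int e^{iuy}h(y)\,dy$. The function $h_m$ is defined by $h_m^*=h^*\mathbb 1_{[-\pi m,\pi m]}$. For $\delta,L>0$, let $\mathcal S(\delta,L)$ be the set of densities $f$ with $\int|f^*(v)|^2(1+v^2)^\delta dv\le L$. Constants in $\lesssim$ and $\asymp$ may depend on the design, the noise, $\delta$ and $L$.

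The proofs are the same for polynomial trends, so we write
$$Y_k=X\theta_k+\varepsilon_k,\qquad\theta_k\in\mathbb R^p,$$
where $X$ has rows $(1,t_j,\dots,t_j^{p-1})$ and $J\ge p$. Model (1) is the case $p=2$. The target $f$ is the density of $\langle e,\theta_k\rangle$, for a coordinate vector $e$. Let $q\le p$ be the least number of rows of $X$ whose span contains $e$, and put
$$\rho=\left\lceil\tfrac{p+1}2\right\rceil a+\left\lfloor\tfrac{p+1}2\right\rfloor b,\qquad\nu=\rho\wedge2qa,$$
$$\lambda(v)=\begin{cases}(1+|v|)^{-\nu}&\text{if }\rho\ne2qa,\\(1+|v|)^{-\nu}\log(3+|v|)&\text{if }\rho=2qa.\end{cases}$$
For the slope, $q=2$ and $\rho=2a+b$. The minimax risk for known noise is
$$\mathcal R_N=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|^2,$$
where the supremum is over all laws of $\theta_k$ such that $f\in\mathcal S(\delta,L)$.

### 2.2. Estimation of $f_\beta$

Let $\hat\theta_k=\theta_k+\zeta_k$ be the least squares estimator for subject $k$. Let $R_k=Y_k-X\hat\theta_k$ be the residual, which lies in $H=\ker X^\top$. The pair $(\zeta_k,R_k)$ is a function of $\varepsilon_k$ alone. Define
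$$\varphi_r(\omega)=\mathbb E\big[e^{i\langle\omega,\zeta\rangle}\mid R=r\big],\qquad I(\omega)=\mathbb E|\varphi_R(\omega)|^2,\qquad\omega\in\mathbb R^p.\tag{2}$$
Given the residuals, each subject has its own known error law. We therefore set
$$\hat f_m(y)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{e^{-ivy}}{N\,I(ve)}\sum_{k=1}^N\overline{\varphi_{R_k}(ve)}\,e^{iv\langle e,\hat\theta_k\rangle}\,dv.\tag{3}$$

**Proposition 2.1.** *Under (A1)–(A4), with $J\ge p+1$ and $f\in\mathbb L^2$,*
$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+\frac1{2\pi N}\int_{-\pi m}^{\pi m}\frac{dv}{I(ve)}.$$

For the slope, $I(ve)$ takes the place of the factor $|f_\varepsilon^*|^4$ in the usual variance bound. The next result gives its order. We write $\omega=(v,\omega')$, where $v=\langle e,\omega\rangle$ and $\omega'$ collects the other coordinates.

**Proposition 2.2.** *Assume (A1)–(A4) and $J\ge p+1$.*

*(i) There is $c_1>0$ such that $I(\omega)\lesssim\lambda(v)$ whenever $|\omega'|\le c_1|v|$.*

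*(ii) For all $v$, $I(ve)\gtrsim(1+|v|)^{-\nu}$. If $p\le2$, then $I(ve)\gtrsim\lambda(v)$.*

We can now state the main result.

**Theorem 2.3.** *Consider the estimation of $f_\beta$ in Model (1) under (A1)–(A4). If $J\ge3$, then*
$$\mathcal R_N\asymp\begin{cases}N^{-\frac{2\delta}{2\delta+2a+b+1}}&\text{if }b<2a,\\[2pt](N\log N)^{-\frac{2\delta}{2\delta+4a+1}}&\text{if }b=2a,\\[2pt]N^{-\frac{2\delta}{2\delta+4a+1}}&\text{if }b>2a.\end{cases}$$
*If $J=2$, then $\mathcal R_N\gtrsim N^{-2\delta/(2\delta+4a+1)}$ for every $b$. The lower bounds already hold for random effects supported in a fixed compact set.*

### 2.3. Estimation of $f_\alpha$ and polynomial trends

**Theorem 2.4.** *Assume (A1)–(A4) and $J\ge p+1$. If $\rho\ne2qa$, then $\mathcal R_N\asymp N^{-2\delta/(2\delta+\nu+1)}$. If $\rho=2qa$, then*
$$(N\log N)^{-\frac{2\delta}{2\delta+\nu+1}}\lesssim\mathcal R_N\lesssim N^{-\frac{2\delta}{2\delta+\nu+1}},$$
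*and the left-hand side is the exact order when $p\le2$.*

If $0$ is an observation time, the intercept has $q=1$, and its minimax rate is the classical $N^{-2\delta/(2\delta+2a+1)}$. Otherwise $q=2$, and $f_\alpha$ has the same rates as $f_\beta$.

### 2.4. Discussion of the rates

| Noise | $(a,b)$ | Lower bound for $J=2$ | Minimax rate for $J\ge3$ |
|---|---|---|---|
| Uniform, truncated Gaussian, truncated exponential | $(1,1)$ | $N^{-\frac{2\delta}{2\delta+5}}$ | $N^{-\frac{2\delta}{2\delta+4}}$ |
| Epanechnikov | $(2,2)$ | $N^{-\frac{2\delta}{2\delta+9}}$ | $N^{-\frac{2\delta}{2\delta+7}}$ |
| Beta$(1,2)$ | $(1,2)$ | $N^{-\frac{2\delta}{2\delta+5}}$ | $(N\log N)^{-\frac{2\delta}{2\delta+5}}$ |
| Beta$(1,3)$ | $(1,3)$ | $N^{-\frac{2\delta}{2\delta+5}}$ | $N^{-\frac{2\delta}{2\delta+5}}$ |

*Table 1. Rates of convergence for $f_\beta$.*

The third time can change the rate, but later times cannot. The rate depends on the flatter endpoint, although only the steeper one determines the decay of $f^*_\varepsilon$.

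The gain also occurs when $f^*_\varepsilon$ has no zeros. The density proportional to $e^{-y}$ on $[0,1]$ has $f_\varepsilon^*(u)\propto(1-e^{iu-1})/(1-iu)$. It satisfies the noise conditions that Mabon (2014) imposes for $f_\beta$, with $\gamma=1$. For this noise the rate given there is suboptimal by a power of $N$.

A polynomial gain requires at least two random effects. For the leading coefficient of the trend we have $q=p$, so when $a=b$ the exponent $2pa$ becomes $(p+1)a$. In the repeated measurement model, where $p=1$, these coincide and only a logarithm is gained.

## 3. Model selection

We now drop (A4) and let $f_\varepsilon$ be unknown. Let $[\ell_-,\ell_+]$ be the convex hull of its support, of unknown length $\ell$. We take $t_j=j\Delta$ and set
$$D_k=Y_{k,1}-2Y_{k,2}+Y_{k,3},\qquad Z_k=\frac{Y_{k,3}-Y_{k,1}}{2\Delta}=\beta_k+\xi_k.$$
We have $2\ell+D_k=(\varepsilon_{k,1}-\ell_-)+(\varepsilon_{k,3}-\ell_-)+2(\ell_+-\varepsilon_{k,2})$, and a symmetric identity for $2\ell-D_k$. Hence
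$$|\xi_k|\le\frac{2\ell-|D_k|}{2\Delta}.\tag{4}$$
Let $\mathcal K_n$ be the set of the $n$ subjects with the largest $|D_k|$. We apply a direct density estimator to $(Z_k)_{k\in\mathcal K_n}$, with a correction for the small remaining errors $\xi_k$.

To define the correction, fix an integer $K\ge2$, which plays the role of a kernel order. Put
$$W_k=Z_k-\frac{Y_{k,5}-Y_{k,4}}\Delta,\qquad U_k=\frac{Y_{k,4}-Y_{k,3}-Y_{k,2}+Y_{k,1}}\Delta.$$
The contrast $U_k$ is the one used by Mabon (2014), but we need only its first few moments. Let $\hat c_{n,l}$ be the coefficient of $v^l$ in the Taylor expansion at $0$ of
$$\Big(\frac1N\sum_{k=1}^N\cos vU_k\Big)^{1/2}\Big/\Big(\frac1n\sum_{k\in\mathcal K_n}\cos vW_k\Big).\tag{5}$$
Let $\tau_n=(\log N)/\sqrt n$ and $\tilde c_{n,l}=\hat c_{n,l}\mathbb 1\{|\hat c_{n,l}|>\tau_n\}$. Let $\hat P_n(v)$ be the point of $[1,2]$ nearest to $1+\sum_{l=1}^{K-1}\tilde c_{n,l}v^l$, and define
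$$\hat f_{n,m}(y)=\frac1{2\pi}\int_{-\pi m}^{\pi m}e^{-ivy}\,\hat P_n(v)\,\frac1n\sum_{k\in\mathcal K_n}e^{ivZ_k}\,dv.\tag{6}$$
For $K=2$ we have $\hat P_n\equiv1$, because (5) is even. Only three times are then used.

Let $\mathcal M_N$ be the set of pairs $(n,m)$ of powers of $2$ lying in $[(\log N)^3,N/2]$. With $\mathrm{pen}(n,m)=14\sqrt{m/n}$, we select
$$\begin{aligned}A(n,m)&=\max_{(n',m')\in\mathcal M_N}\Big(\|\hat f_{n',m'}-\hat f_{n\vee n',\,m\wedge m'}\|-\mathrm{pen}(n',m')\Big)_+,\\(\hat n,\hat m)&\in\operatorname*{argmin}_{(n,m)\in\mathcal M_N}\{A(n,m)+\mathrm{pen}(n,m)\}.\end{aligned}\tag{7}$$
Finally, let $x_n$ be the smallest solution of $\mathbb P(|D_1|>2\ell-x)=2n/N$.

**Theorem 3.1.** *Assume (A1)–(A3), with $t_j=j\Delta$ and $\ell\le\ell_0$. Let $J\ge5$, or $J\ge3$ if $K=2$. There are $C$ and $N_0$, depending only on $K,L,\Delta,\ell_0$, such that for $N\ge N_0$, $0<\delta\le K$ and $f_\beta\in\mathcal S(\delta,L)$,*
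$$\mathbb E\|\hat f_{\hat n,\hat m}-f_\beta\|^2\le C\min_{(n,m)\in\mathcal M_N}\Big\{\|f_\beta-f_{\beta,m}\|^2+\frac mn+x_n^{2\delta}\Big\}.$$

The noise need not be symmetric or smooth, and its Fourier transform may vanish.

**Corollary 3.2.** *Suppose in addition that for some $a,b,c_0>0$, either $\varepsilon$ or $-\varepsilon$ satisfies*
$$\mathbb P(\varepsilon\le\ell_-+x)\ge c_0x^a,\qquad\mathbb P(\varepsilon\ge\ell_+-x)\ge c_0x^b,\qquad0<x\le1.$$
*Then, uniformly over these noise laws and over $f_\beta\in\mathcal S(\delta,L)$,*
$$\mathbb E\|\hat f_{\hat n,\hat m}-f_\beta\|^2=O\big(N^{-2\delta/(2\delta+2a+b+1)}\big).$$

By Theorem 2.3, this single estimator attains the known-noise minimax rate for every $\delta\le K$ and every noise satisfying (A4) with $b<2a$. This includes all symmetric laws in (A4), and there is no logarithmic loss. We do not claim that the estimator is optimal when $b\ge2a$.

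## 4. Proofs

### 4.1. Proof of Proposition 2.1

By (A3), $\mathbb E[e^{iv\langle e,\hat\theta_k\rangle}\mid R_k]=f^*(v)\varphi_{R_k}(ve)$. So for $|v|\le\pi m$, the variable $\hat f_m^*(v)$ has mean $f^*(v)$. Its variance is at most $\mathbb E|\varphi_R(ve)|^2/(NI(ve)^2)=1/(NI(ve))$. Plancherel's formula gives the result. □

### 4.2. Proof of Proposition 2.2 (i)

We start with an unweighted estimate. If $J=p$, integration over $H=\{0\}$ means evaluation at $0$.

**Lemma 4.1.** *There is $c_1>0$ with the following property. Let $x>0$, and let $h_1,\dots,h_J\in\mathbb L^1$ satisfy $|h_j^*(u)|\le(1+x|u|)^{-a}$. Then for $|\omega'|\le c_1|v|$,*
$$\int_H\Big|\int_{\mathbb R^p}e^{i\langle\omega,z\rangle}\prod_{j=1}^Jh_j\big((Xz+r)_j\big)\,dz\Big|^2dr\lesssim x^{p-J}(1+x|v|)^{-2qa}.$$

*Proof.* View the inner integral as a function of $r\in H$. Its Fourier transform at $u'\in H$ is a constant times $\prod_jh_j^*(u_j)$, where $u=X(X^\top X)^{-1}\omega+u'$. By Plancherel's formula, the left-hand side is at most
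$$C\int_{\{X^\top u=\omega\}}\prod_j(1+x|u_j|)^{-2a}\,du.$$

The vector $e$ is not in the span of any $q-1$ rows of $X$. For small $c_1$, the vector $\omega$ is therefore at distance $\gtrsim|v|$ from every such span. Hence $X^\top u=\omega$ forces the $q$ largest $|u_j|$ to be $\gtrsim|v|$.

Split the domain according to which $p$ coordinates are largest in modulus. Their factors contribute at most $C(1+x|v|)^{-2qa}$. Any $p$ rows of $X$ are independent, so the other $J-p$ coordinates parametrize the affine space with constant Jacobian. Since $2a>1$, each of them integrates to at most $C/x$. □

With $c_X=(\det X^\top X)^{1/2}$, the density $f_R$ of $R$ satisfies
$$f_R(r)\varphi_r(\omega)=c_X\int e^{i\langle\omega,z\rangle}\prod_jf_\varepsilon\big((Xz+r)_j\big)\,dz,\qquad I(\omega)=\int_{\{f_R>0\}}\frac{|f_R(r)\varphi_r(\omega)|^2}{f_R(r)}\,dr.\tag{8}$$
The difficulty is that the denominator vanishes at the boundary of its support. We cut the support into pieces on which it can be bounded below.

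*Step 1: the pieces.* For $r\in H$, let $z_r$ minimize $\max_j|(Xz+r)_j-\frac12|$. Write the minimum as $\frac12-s(r)$ and put $y(r)=Xz_r+r$. If $f_R(r)>0$, then $0<s(r)\le\frac12$.

This is a best uniform approximation by polynomials of degree less than $p$ on $J\ge p+1$ points. By Chebyshev's theorem (Cheney, 1966, Chapter 3), $z_r$ is unique and continuous in $r$, and the maximal error is attained with alternating signs at $p+1$ points. At these indices $y_j(r)$ equals $s(r)$ and $1-s(r)$ alternately.

For $x\in\{2^{-1},2^{-2},\dots\}$ and $1\le l\le1/x$, let
$$Q_l=[(l-1)x,lx],\qquad\mu_l=\mathbb P(\varepsilon\in Q_l)\asymp x\,(lx)^{a-1}\big(1-(l-1)x\big)^{b-1}.$$
Call $\mathbf l=(l_1,\dots,l_J)$ *alternating* if it has a subsequence of length $p+1$ taking the values $1$ and $1/x$ alternately. The sets
$$H_{x,\mathbf l}=\{r:\ x/2<s(r)\le x,\ \ y_j(r)\in Q_{l_j}\text{ for all }j\},$$
with $\mathbf l$ alternating, cover $\{f_R>0\}$. We have $\mu_1\asymp x^a$, $\mu_{1/x}\asymp x^b$, $a\le b$ and $\sum_l\mu_l=1$. Therefore
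$$\sum_{\mathbf l\text{ alternating}}\ \prod_j\mu_{l_j}\lesssim x^\rho.\tag{9}$$

*Step 2: the denominator.* Let $r\in H_{x,\mathbf l}$ and $|X(z-z_r)|_\infty\le x/4$. Then $(Xz+r)_j$ lies in $[x/4,1-x/4]$ and within $x/4$ of $Q_{l_j}$. So $f_\varepsilon\gtrsim\mu_{l_j}/x$ at that point. These $z$ fill a volume of order $x^p$, whence
$$f_R(r)\gtrsim x^{p-J}\prod_j\mu_{l_j}.\tag{10}$$

*Step 3: localization.* There is a constant $A_0$, depending only on the design, such that
$$r\in H_{x,\mathbf l},\quad Xz+r\in[0,1]^J\quad\Longrightarrow\quad|X(z-z_r)|_\infty\le A_0x.\tag{11}$$
To see this, let $d\in H$ be the divided difference of order $p$ on the $p+1$ alternation indices. Its entries there are nonzero and alternate in sign. Choose the overall sign so that $d_j>0$ where $y_j(r)=s(r)$ and $d_j<0$ where $y_j(r)=1-s(r)$.

The vector $u=X(z-z_r)$ then satisfies $d_ju_j\ge-|d_j|x$ for all $j$, and $\sum_jd_ju_j=0$. Hence $|d_ju_j|\le x\sum_{j'}|d_{j'}|$. Since $u$ lists the values of a polynomial of degree less than $p$, interpolation gives (11).

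Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[-A_0-1,A_0]$, and put $F_l(y)=f_\varepsilon(y)\chi(y/x-l)$. By (11), for $r\in H_{x,\mathbf l}$ the $j$-th factor $f_\varepsilon$ in (8) may be replaced by $F_{l_j}$.

*Step 4: the localized densities.* We claim that, uniformly in $x$ and $l$,
$$|F_l^*(u)|\lesssim\mu_l(1+x|u|)^{-a}.\tag{12}$$
The rescaled function $y\mapsto xF_l(x(l+y))/\mu_l$ is a bounded multiple of
$$\chi(y)\,g\big(x(l+y)\big)\Big(\frac{l+y}l\Big)^{a-1}\Big(\frac{x^{-1}-l-y}{x^{-1}-l+1}\Big)^{b-1}\mathbb 1\{-l<y<x^{-1}-l\}.$$
Its only possible singularities are at two distinct integers. Use a fixed smooth partition of unity to split it into boundedly many pieces, each supported within $2/3$ of an integer $y_0$.

Each piece has the form $h$, or $(y-y_0)^{a-1}\mathbb 1_{y>y_0}\,h$, or $(y_0-y)^{b-1}\mathbb 1_{y<y_0}\,h$. In all cases every derivative of $h$ is bounded uniformly in $x$ and $l$. Integration by parts for the first type, and Lemma A.1 for the others, bound the Fourier transforms by $C(1+|u|)^{-a}$. Scaling back gives (12).

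*Step 5: summation.* Lemma 4.1, (10) and (12) yield
$$\int_{H_{x,\mathbf l}}\frac{|f_R(r)\varphi_r(\omega)|^2}{f_R(r)}\,dr\lesssim\frac{x^{p-J}(1+x|v|)^{-2qa}\prod_j\mu_{l_j}^2}{x^{p-J}\prod_j\mu_{l_j}}=(1+x|v|)^{-2qa}\prod_j\mu_{l_j}.$$
By (9),
$$I(\omega)\lesssim\sum_{x\in\{2^{-1},2^{-2},\dots\}}x^\rho(1+x|v|)^{-2qa}.$$
For $|v|\ge1$, the terms with $x\le1/|v|$ sum to $O(|v|^{-\rho})$. The others sum to at most $|v|^{-2qa}\sum_{x>1/|v|}x^{\rho-2qa}$. Both are $O(\lambda(v))$. For $|v|<1$, use $I\le1$. □

### 4.3. Proof of Proposition 2.2 (ii)

Choose $c\in\mathbb R^J$ with $X^\top c=e$ and exactly $q$ nonzero entries. Then $\langle c,\varepsilon\rangle=\langle e,\zeta\rangle+\langle c,R\rangle$. For any square integrable function $w$ of $R$, conditioning on $R$ and the Cauchy–Schwarz inequality give
$$\big|\mathbb E[w\,e^{iv\langle c,\varepsilon\rangle}]\big|^2\le I(ve)\,\mathbb E|w|^2.\tag{13}$$
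Let $d\in H$ be the divided difference on $p+1$ indices containing the support of $c$, with first nonzero entry positive. Set
$$S=\sum_{d_j>0}d_j\varepsilon_j+\sum_{d_j<0}|d_j|(1-\varepsilon_j).$$
This equals $\langle d,R\rangle$ plus a constant. By (A4), $\mathbb P(S\le x)\asymp x^\rho$ for $x\le1$, and $\mathbb Ee^{-sS}\asymp s^{-\rho}$ for $s\ge1$.

We also need the Laplace transform $M(z)=\mathbb Ee^{-z\varepsilon_1}$. For $\operatorname{Re}z\ge0$ and $|z|\ge1$,
$$M(z)=g(0)\Gamma(a)z^{-a}+O\big(|z|^{-a-1}+e^{-\operatorname{Re}z/4}|z|^{-b}\big).\tag{14}$$
Indeed, split $f_\varepsilon$ smoothly into parts supported in $[0,\frac34]$ and $[\frac12,1]$. Lemma A.1 applies directly to the first. For the second, write $z=s+iu$ and absorb $e^{-sy}$ into the smooth factor. The $C^k$ norm of that factor is $O((1+s)^ke^{-s/2})$. Lemma A.1 at the endpoint $1$ then bounds this part by $C(1+s)^ke^{-s/2}(1+|u|)^{-b}$, which gives (14).

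• *The bound $I(ve)\gtrsim(1+|v|)^{-\rho}$.* On $\{S\le x\}$, the variable $\langle c,\varepsilon\rangle$ is within $Cx$ of a constant. Take $w=\mathbb 1\{S\le x\}$, with $x$ a small multiple of $(1+|v|)^{-1}$. The expectation on the left of (13) has modulus at least $\mathbb P(S\le x)/2$. So $I(ve)\ge\mathbb P(S\le x)/4$. In the remaining cases we may therefore assume that $|v|$ is large.

• *The bound $I(ve)\gtrsim|v|^{-2qa}$.* If $a<b$, then (14) gives $|f_\varepsilon^*(u)|\asymp|u|^{-a}$ for large $|u|$, and we take $w=1$. If $a=b$, then (14) also holds for $1-\varepsilon_1$, with $g(1)$ in place of $g(0)$. Take $w=e^{-sS}$ with $s$ large and fixed. The expectation in (13) is a product of $q$ factors of modulus $\asymp|v|^{-a}$ and of positive constants.

• *The case $p\le2$ and $\rho=2qa$.* Here necessarily $q=p$, $b=qa$ and $\rho=2b$. Take $d$ supported on $\{1,\dots,p+1\}$ and $c$ supported on the $p$ odd indices of this set. Then
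$$\mathbb E\big[e^{-sS}e^{iv\langle c,\varepsilon\rangle}\big]=\mathbb E\big[e^{-s|d_2|(1-\varepsilon_2)}\big]\prod_{j\le p+1,\ j\text{ odd}}M(sd_j-ivc_j).$$
Let $s$ range over the powers of $2$ in $[|v|^{1/4},|v|^{1/2}]$. The first factor is positive and of order $s^{-b}$. By (14), the product equals $(1+o(1))\prod_jg(0)\Gamma(a)(-ivc_j)^{-a}$, uniformly in $s$. For $w=\sum_ss^be^{-sS}$ we obtain
$$\big|\mathbb E[we^{iv\langle c,\varepsilon\rangle}]\big|\gtrsim|v|^{-qa}\log|v|,\qquad\mathbb Ew^2\lesssim\sum_{s,s'}\frac{(ss')^b}{(s+s')^{2b}}\lesssim\log|v|.$$
Thus (13) gives $I(ve)\gtrsim|v|^{-2qa}\log|v|$. □

### 4.4. Proof of Theorems 2.3 and 2.4

Let $m$ be the smallest positive integer such that $m^{2\delta+1}\ge N\lambda(m)$. Then $m^{2\delta+\nu+1}\asymp N$ if $\rho\ne2qa$, and $m^{2\delta+\nu+1}\asymp N\log N$ otherwise.

*Upper bounds.* If $\rho\ne2qa$ or $p\le2$, Propositions 2.1 and 2.2 (ii) give a risk $\lesssim m^{-2\delta}+m/(N\lambda(m))\lesssim m^{-2\delta}$. In the remaining case, use $I(ve)\gtrsim(1+|v|)^{-\nu}$ and the cutoff $N^{1/(2\delta+\nu+1)}$.

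*Lower bounds.* We show that $\mathcal R_N\gtrsim m^{-2\delta}$. Write $\theta=(y,\theta')$ with $y=\langle e,\theta\rangle$, and let $A_1$ be a bound for $|\zeta|$. Let $G_0$ be a smooth compactly supported density on $\mathbb R^p$ with two properties: it is bounded below by a positive constant on the ball of radius $2+2A_1$, and its $y$-marginal lies in $\mathcal S(\delta,L/4)$. A sufficiently dilated bump has both.

Let $\psi$ be the derivative of order $\lceil\nu\rceil$ of a nonzero function in $C_c^\infty(0,1)$. Let $\psi_0$ be a smooth density supported in the unit ball of $\mathbb R^{p-1}$, omitted if $p=1$. For $\sigma\in\{0,1\}^m$, put
$$G_\sigma=G_0+\sum_{l=0}^{m-1}\sigma_l\Psi_l,\qquad\Psi_l(\theta)=\kappa\,m^{-\delta}\psi(my-l)\,\psi_0(\theta').$$
The $\Psi_l$ have disjoint supports and integral zero. The $k$-th derivative of $\sum_l\sigma_l\psi(m\cdot-l)$ has norm $O(m^k)$. By interpolation, this sum has Sobolev norm of order $\delta$ at most $Cm^\delta$. Hence, for a small fixed $\kappa>0$, each $G_\sigma$ is a density, $G_\sigma\ge G_0/2$, and its $y$-marginal lies in $\mathcal S(\delta,L)$.

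Observing $Y_k$ is equivalent to observing $(\hat\theta_k,R_k)$. The law of $R_k$ does not depend on $\sigma$. Given $R_k=r$, the vector $\hat\theta_k$ has density $G_\sigma*k_r$, where $k_r$ is the conditional density of $\zeta$.

The function $\Psi_l*k_r$ is supported in the ball of radius $2+A_1$. On that ball $G_\sigma*k_r$ is bounded below, uniformly in $r$ and $\sigma$. So if $\sigma$ and $\sigma'$ differ only at $l$, the laws of one subject satisfy
$$\chi^2(P_{\sigma'},P_\sigma)\lesssim\mathbb E\|\Psi_l*k_R\|^2=(2\pi)^{-p}\int|\Psi_l^*(\omega)|^2I(\omega)\,d\omega.$$

Proposition 2.2 (i), together with $I\le1$ on $\{|\omega'|>c_1|v|\}$, gives $I(\omega)\lesssim\lambda(v)(1+|\omega'|)^\nu$ for all $\omega$. Moreover $\lambda(mu)\lesssim\lambda(m)(1+|u|^{-\nu})$. Both $\psi^*$ and $\psi_0^*$ decay rapidly, and $\psi^*$ vanishes to order at least $\nu$ at $0$. Therefore
$$\chi^2(P_{\sigma'},P_\sigma)\lesssim m^{-2\delta-1}\int|\psi^*(u)|^2\lambda(mu)\,du\lesssim m^{-2\delta-1}\lambda(m)\le\frac1N.$$

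The $\chi^2$ divergences between neighbouring $N$-sample laws are thus bounded. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\sigma$ has maximal expected Hamming loss $\gtrsim m$. Changing one coordinate changes the $y$-marginal by $\kappa^2\|\psi\|^2m^{-2\delta-1}$ in squared norm, and these changes have disjoint supports. It follows that $\mathcal R_N\gtrsim m^{-2\delta}$.

Finally, let $J=p=2$. Lemma 4.1 with $x=1$, together with (14), gives $I(\omega)\lesssim(1+|v|)^{-4a}$ for $|\omega'|\le c_1|v|$. The same argument then applies with $\nu=4a$ and $\lambda(v)=(1+|v|)^{-4a}$. □

### 4.5. Proof of Theorem 3.1

Constants now depend only on $K,L,\Delta,\ell_0$, and $N$ is large.

*Step 1: the selected subjects.* Let $T_n$ be the $(n+1)$-th largest $|D_k|$. Ties have probability zero. For a fixed set $\mathcal K$ of size $n$, the event $\{\mathcal K_n=\mathcal K\}$ says that $|D_k|>\max_{k'\notin\mathcal K}|D_{k'}|$ for each $k\in\mathcal K$. Consequently, given $\mathcal K_n$ and $T_n=T$, the selected subjects are i.i.d., with the law of one subject conditioned on $|D|>T$.

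Under this law, $\beta$, $\xi$ and $\eta=(\varepsilon_5-\varepsilon_4)/\Delta$ are independent, and the laws of $\beta$ and $\eta$ are unchanged. Also $\xi$ is symmetric, because exchanging $\varepsilon_1$ and $\varepsilon_3$ preserves $D$. Let $\phi_n$ be its conditional characteristic function, and let $\phi_\eta$ be that of $\eta$.

The selected $Z_k$ and $W_k$ have conditional characteristic functions $f_\beta^*\phi_n$ and $\phi_n\phi_\eta$. The $U_k$ have unconditional characteristic function $\phi_\eta^2$. The population version of (5) is therefore $1/\phi_n(v)=\sum_lc_{n,l}v^l$, for $v$ near $0$.

*Step 2: a good event.* Put
$$\Sigma_{n,m}^2=\frac1{2\pi}\int_{-\pi m}^{\pi m}\Big|\frac1n\sum_{k\in\mathcal K_n}e^{ivZ_k}-f_\beta^*(v)\phi_n(v)\Big|^2dv.$$
Let $\Omega$ be the event that, for all $(n,m)\in\mathcal M_N$ and $l<K$,
$$T_n>2\ell-x_n,\qquad|\hat c_{n,l}-c_{n,l}|\le\tau_n/2,\qquad\Sigma_{n,m}\le3\sqrt{m/n}.$$

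The first condition fails with probability $\mathbb P(\mathrm{Bin}(N,2n/N)\le n)\le e^{-n/4}$.

For the second, $\hat c_{n,l}$ is a fixed polynomial in the even empirical moments of $U$ and $W$, and $c_{n,l}$ is the same polynomial in the corresponding population moments. Both variables are bounded by $2\ell_0/\Delta$. Hoeffding's inequality, applied conditionally for $W$, bounds the failure probability by $Ce^{-(\log N)^2/C}$. For $K=2$ the condition is automatic, since $\hat c_{n,1}=c_{n,1}=0$.

For the third, we work conditionally. The variable $\Sigma_{n,m}$ is the supremum of $n^{-1}\sum_{k\in\mathcal K_n}(t(Z_k)-\mathbb Et(Z_k))$ over a countable dense set of real functions $t=t_m$ with $\|t\|\le1$. We have
$$\mathbb E\Sigma_{n,m}\le\sqrt{m/n},\qquad\|t\|_\infty\le\sqrt m,\qquad\mathbb Et(Z_k)^2\le\|t\|_\infty\|t\|\,\|f_\beta\|\le\sqrt{mL}.$$
Apply Lemma A.2 with $y=3\log N$. Since $m,n\ge(\log N)^3$, its last two terms are $o(\sqrt{m/n})$, uniformly on $\mathcal M_N$. The third condition thus fails with probability at most $N^{-3}$.

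A union bound gives $\mathbb P(\Omega^c)\le N^{-2}$.

*Step 3: the correction.* Put $h=x_n/(2\Delta)$. We claim that on $\Omega$, for all real $v$,
$$|\hat P_n(v)\phi_n(v)-1|\le C(h^\delta+\tau_n)(1+v^2)^{\delta/2}.\tag{15}$$
If $|v|>1/(6h)$, the left-hand side is at most $3\le3(6h|v|)^\delta$.

Now let $|v|\le1/(6h)$. By (4), $|\xi|\le h$ under the conditional law. So $|\phi_n(z)-1|\le e^{1/3}-1<\frac12$ for complex $|z|\le1/(3h)$. In particular $1/\phi_n(v)\in[1,2]$, and Cauchy's estimates give $|c_{n,l}|\le2(3h)^l$.

On $\Omega$ we also have $|\tilde c_{n,l}-c_{n,l}|\le|c_{n,l}|\wedge\frac32\tau_n$. Indeed, a retained coefficient has error at most $\tau_n/2<|c_{n,l}|$, and a discarded one has error $|c_{n,l}|\le\frac32\tau_n$. Projection on $[1,2]$ does not increase the distance to $1/\phi_n(v)$, and $|\phi_n(v)|\le1$. Hence
$$|\hat P_n(v)\phi_n(v)-1|\le\sum_{l=1}^{K-1}\Big(2(3h)^l\wedge\tfrac32\tau_n\Big)|v|^l+4(3h|v|)^K.$$
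The terms with $l\le\delta$ are at most $C\tau_n(1+v^2)^{\delta/2}$. The other terms are at most $C(h|v|)^\delta$, because $3h|v|\le1$ and $K\ge\delta$. This proves (15).

Note that $\tau_n=o(\sqrt{m/n})$ on $\mathcal M_N$ and that $\hat P_n\le2$. On $\Omega$ we deduce
$$\|\hat f_{n,m}-f_{\beta,m}\|\le2\Sigma_{n,m}+C(h^\delta+\tau_n)\le B_n+\tfrac12\mathrm{pen}(n,m),\tag{16}$$
where $B_n=Cx_n^\delta$ is nondecreasing in $n$.

*Step 4: the selection rule.* We work on $\Omega$, fix $(n,m)\in\mathcal M_N$ and write $b_m=\|f_\beta-f_{\beta,m}\|$. If $n'\le n$, then (16) gives
$$\|\hat f_{n',m'}-\hat f_{n,m\wedge m'}\|\le b_m+2B_n+\mathrm{pen}(n',m').$$
If $n'>n$, the difference $\hat f_{n',m'}-\hat f_{n',m\wedge m'}$ involves only the frequencies $\pi m<|v|\le\pi m'$. Its norm is at most $2b_m+2\Sigma_{n',m'}\le2b_m+\mathrm{pen}(n',m')$. Thus $A(n,m)\le2b_m+2B_n$.

Comparing both estimators with $\hat f_{n\vee\hat n,\,m\wedge\hat m}$ and using (7), we get
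$$\|\hat f_{\hat n,\hat m}-\hat f_{n,m}\|\le A(n,m)+\mathrm{pen}(\hat n,\hat m)+A(\hat n,\hat m)+\mathrm{pen}(n,m)\le2A(n,m)+2\,\mathrm{pen}(n,m).$$
With (16), this yields
$$\|\hat f_{\hat n,\hat m}-f_\beta\|\le5b_m+5B_n+\tfrac52\mathrm{pen}(n,m)\qquad\text{on }\Omega.$$
We always have $\|\hat f_{\hat n,\hat m}\|^2\le4\hat m\le2N$. So $\Omega^c$ contributes at most $C/N\le Cm/n$ to the risk. □

### 4.6. Proof of Corollary 3.2

The law of $|D|$ is unchanged when $\varepsilon$ is replaced by $-\varepsilon$, so we may assume that the condition holds for $\varepsilon$. If $\varepsilon_1-\ell_-$, $\varepsilon_3-\ell_-$ and $\ell_+-\varepsilon_2$ are all less than $x/4$, then $|D|>2\ell-x$. For $x\le4$ this has probability at least $c_0^3(x/4)^{2a+b}$. Hence $x_n\le C(n/N)^{1/(2a+b)}$ when $n/N$ is small.

For large $N$, the set $\mathcal M_N$ contains a pair with $m\asymp N^{1/(2\delta+2a+b+1)}$ and $n\asymp m^{2\delta+1}$. For this pair, all three terms in Theorem 3.1 are $O(m^{-2\delta})$. □

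## Appendix A

The first lemma is a classical endpoint expansion (Erdélyi, 1956). We include a proof because we need uniformity in $h$.

**Lemma A.1.** *Let $a>0$ and $k=\lceil a\rceil+1$. Let $h\in C^\infty[0,\infty)$ vanish on $[1,\infty)$. For $\operatorname{Re}z\ge0$ and $|z|\ge1$,*
$$\Big|\int_0^\infty y^{a-1}h(y)e^{-zy}dy-h(0)\Gamma(a)z^{-a}\Big|\le C_a\|h\|_{C^k}|z|^{-a-1}.$$

*Proof.* Write $h(y)=e^{-y}\sum_{l<k}h_ly^l+r(y)$, where the sum is the Taylor polynomial of $e^yh(y)$ at $0$. The first part contributes $\sum_lh_l\Gamma(a+l)(1+z)^{-a-l}$, which has the stated form. The function $y^{a-1}r(y)$ has $k$ integrable derivatives, and those of order less than $k$ vanish at $0$ and at infinity. Integrating by parts $k$ times bounds its contribution by $C_a\|h\|_{C^k}|z|^{-k}$. □

**Lemma A.2** (Talagrand's inequality, in the form of Bousquet, 2002). *Let $Z_1,\dots,Z_n$ be i.i.d. Let $\Sigma=\sup_tn^{-1}\sum_kt(Z_k)$, where $t$ ranges over a countable class with $\mathbb Et(Z_1)=0$, $\|t\|_\infty\le B$ and $\mathbb Et(Z_1)^2\le V$. For $y>0$,*
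$$\mathbb P\Big(\Sigma>2\,\mathbb E\Sigma+\sqrt{\frac{2Vy}n}+\frac{4By}{3n}\Big)\le e^{-y}.$$

## References

Arellano, M. and Bonhomme, S. (2012). Identifying distributional characteristics in random coefficients panel data models. *Review of Economic Studies*, 79:987–1020.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Annals of Statistics*, 49:615–649.

Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Ser. I*, 334:495–500.

Cheney, E. W. (1966). *Introduction to Approximation Theory*. McGraw-Hill.

Comte, F. and Samson, A. (2012). Nonparametric estimation of random-effects densities in linear mixed-effects model. *Journal of Nonparametric Statistics*, 24:951–975.

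Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, 14:562–579.

Dion, C. (2014). New adaptive strategies for nonparametric estimation in linear mixed models. *Journal of Statistical Planning and Inference*, 150:30–48.

Erdélyi, A. (1956). *Asymptotic Expansions*. Dover.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics*, 19:1257–1272.

Fisher, R. A. (1934). Two new properties of mathematical likelihood. *Proceedings of the Royal Society A*, 144:285–307.

Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Annals of Statistics*, 39:1608–1632.

Goldenshluger, A. and Tsybakov, A. (2004). Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics and Probability Letters*, 68:39–49.

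Mabon, G. (2014). Adaptive estimation of random-effects densities in linear mixed-effects model. CREST Working Paper 2014-41.

Meister, A. and Neumann, M. H. (2010). Deconvolution from non-standard error densities under replicated measurements. *Statistica Sinica*, 20:1609–1636.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Welch, B. L. (1939). On confidence limits and sufficiency, with particular reference to parameters of location. *Annals of Mathematical Statistics*, 10:58–69.
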